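# A Square-Root Law for the Price of Signals under the Kullback-Leibler Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Kullback-Leibler game on $d$ classes, the optimal regret against softmax linear predictors with $n$-dimensional signals is asymptotically $n$ times the optimal regret without signals. We ask whether this remains true when the outcomes are known to lie in a subset of the simplex. Without signals, the optimal regret grows as $\frac{\chi}{2}\ln T$, where $\chi$ is the chi-squared capacity of the subset. With signals, it lies between $\frac{n}{2}\chi\ln T$ and $\frac{n}{2}\sqrt{(d-1)\chi}\,\ln T$. Smoothed labels attain the lower end exactly. Other outcome sets attain the upper end up to a polylogarithmic factor, so the factor-$n$ rule can fail by nearly $\sqrt d$.

**Keywords:** On-line learning, competitive prediction, soft labels, loss bounds.

## 1. Introduction

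We study on-line prediction of distributions on $d$ classes. On step $t$ a learner is shown a signal $x_t\in\mathbb R^n$ and announces a distribution $\gamma_t$. It is then shown a distribution $y_t$ and pays the Kullback-Leibler divergence between the two. Its regret is the amount by which its total loss exceeds the penalised loss of the best softmax linear predictor. Nothing is assumed about how the data are generated.

Dzhamtyrova and Kalnishkan (2021) proved that the optimal regret is $\frac{n(d-1)}2\ln T+O(1)$. Their lower bound first treats a constant signal, and then uses the signals $e_1,\dots,e_n$ to interleave $n$ independent copies of that game. Their upper bound shows that no other use of the signals does more harm.

All outcomes in that lower bound are vertices of the simplex. Yet the Kullback-Leibler game differs from the usual log-loss game precisely in allowing other outcomes, such as smoothed labels or the outputs of another model. Suppose that the outcomes are known to lie in a set $\Omega$. *Is the game with $n$-dimensional signals still only as hard as $n$ games without signals?*

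We show that it can be much harder, and we find by how much. Write the optimal regret as $\frac{\kappa_n}{2}\ln T$ with signals and as $\frac{\kappa_0}{2}\ln T$ without them. We identify $\kappa_0$ as the chi-squared capacity of $\Omega$ and prove that

$$\kappa_0\;\le\;\frac{\kappa_n}{n}\;\le\;\sqrt{(d-1)\kappa_0}\ .$$

For the whole simplex both ends equal $d-1$. For labels smoothed by $\varepsilon$ the left inequality is an equality, and $\kappa_n=(1-\varepsilon)^2n(d-1)$. Our main result is that the right inequality is tight up to a polylogarithmic factor. For example, there is an outcome set with $\kappa_0\le1$, as in a two-class game, for which $\kappa_n$ is at least of order $n\sqrt d/\ln^3d$ once $n$ exceeds a constant times $\ln^6d$.

### 1.1. Related Work

For square loss on an interval, Vovk (2001) found that the optimal coefficient of $\ln T$ is proportional to $n$. Hihat et al. (2024) give upper bounds for vector outcomes under square loss.

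For logistic and softmax predictors, logarithmic upper bounds are due to Kakade and Ng (2005), Foster et al. (2018), and Dzhamtyrova and Kalnishkan (2019, 2021). Jézéquel et al. (2021) give a faster algorithm. Shamir (2020) proves lower bounds in which the dimension may grow with $T$, and Chardon et al. (2026) review recent work on precise minimax regret. The lower bounds in this literature use hard labels, and the upper bounds just listed do not improve when the outcomes are restricted.

The game without signals and with hard labels is universal coding of memoryless sources (Xie and Barron, 2000). A ratio of variances appears as the coefficient of $\frac12\ln T$ in the analysis of plug-in codes by Grünwald and de Rooij (2005). The chi-squared capacity is a worst case of a multivariate ratio of this kind.

Our upper bound removes the softmax denominator with latent variables that are standard in Bayesian computation (Caron and Doucet, 2012). It also uses the Gaussian variational argument of Kakade and Ng (2005). Our lower bound uses nearly orthogonal sets of vectors in the sense of Alon and Szegedy (1999). The sources of that construction are given in Appendix A.

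## 2. Preliminaries

### 2.1. Games and Losses

Let $d\ge2$, and let $\Delta\subseteq\mathbb R^d$ be the simplex of distributions $y=(y^{(1)},\dots,y^{(d)})$. Predictions range over $\Delta$. Outcomes range over a set $\Omega\subseteq\Delta$ known to the learner. We assume throughout that no class is idle: for every $i$, some $y\in\Omega$ has $y^{(i)}>0$. Signals range over the Euclidean unit ball of $\mathbb R^n$.

A *strategy* $\mathcal S$ maps $x_1,y_1,\dots,x_{t-1},y_{t-1},x_t$ to a prediction $\gamma_t$. Its cumulative loss is $\mathrm{Loss}_{\mathcal S}(T)=\sum_{t=1}^T\mathrm{KL}(y_t\|\gamma_t)$, where $\mathrm{KL}(y\|\gamma)=\sum_iy^{(i)}\ln(y^{(i)}/\gamma^{(i)})$. The entropy of $y_t$ cancels whenever two strategies are compared. In the proofs we therefore take the loss of a step to be $-\sum_iy_t^{(i)}\ln\gamma_t^{(i)}$.

The *chi-squared capacity* of $\Omega$ is

$$\chi(\Omega)=\sup_Y\sum_{i=1}^d\frac{\mathrm{Var}\,Y^{(i)}}{\mathbf EY^{(i)}}=\sup_Y\sum_{i=1}^d\frac{\mathbf E(Y^{(i)})^2}{\mathbf EY^{(i)}}-1\ ,$$

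where $Y$ ranges over random vectors taking finitely many values in $\Omega$, and $0/0=0$. We have $\chi(\Omega)\le\chi(\Delta)=d-1$.

### 2.2. Competitors

For $\theta=(\theta_1,\dots,\theta_d)$ with $\theta_i\in\mathbb R^n$, the competitor $\theta$ predicts the vector $\xi(\theta,x)$ with components $\xi_i(\theta,x)=e^{\theta_i'x}/\sum_je^{\theta_j'x}$. Fix $a>0$ and define the regret of a strategy by

$$R(T)=\mathrm{Loss}_{\mathcal S}(T)-\inf_\theta\big(\mathrm{Loss}_\theta(T)+a\|\theta\|^2\big)\ .$$

Let $\kappa_n(\Omega)$ be the infimum of those $\kappa\ge0$ for which some strategy guarantees $R(T)\le\frac\kappa2\ln T+C$ for all $T$, all signals and all outcomes in $\Omega$. Here and below, $C$ and $O(1)$ denote quantities bounded independently of $T$ and of the data. Let $\kappa_0(\Omega)$ be the same infimum for the *game without signals*, in which $n=1$ and $x_t=1$ for all $t$.

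Both lower bounds rest on one observation. Suppose that $\theta$ is random, and that the outcome $Y_t$ has conditional mean $\xi(\theta,x_t)$ given $\theta$, $x_t$ and the past. Since the loss is linear in the outcome,

$$\mathbf ER(T)\ge\sum_{t=1}^T\mathbf E\,\mathrm{KL}\big(\xi(\theta,x_t)\,\|\,\gamma_t\big)-a\,\mathbf E\|\theta\|^2\ .\tag{1}$$

## 3. Loss Bounds

The first theorem solves the game without signals and states what interleaving yields.

**Theorem 1** *For every $\Omega$ we have $\kappa_0(\Omega)=\chi(\Omega)$, and $\kappa_n(\Omega)\ge n\chi(\Omega)$ for all $n\ge1$.*

The second theorem shows that signals can do much more harm than this.

**Theorem 2** *There are absolute constants $C_1,C_2>0$ with the following property. For all integers $d>k\ge1$ there is a finite set $\Omega\subseteq\Delta$ such that $\kappa_0(\Omega)\le k$ and*

$$\kappa_n(\Omega)\ge\frac{n\sqrt{dk}}{C_1\ln^3(2d/k)}\qquad\text{for all }n\ge C_2\ln^6(2d/k)\ .$$

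*The lower bound holds in expectation for a mixture of i.i.d. processes of pairs $(x_t,Y_t)$.*

These theorems are proven in Sections 4 and 5.

For the upper bound, suppose that there are $q\in\Delta$ and numbers $0\le L\le1\le M$ such that

$$Lq^{(i)}\le y^{(i)}\le Mq^{(i)}\qquad\text{for all }y\in\Omega\text{ and all }i\ .\tag{2}$$

We define a *mixed-norm strategy*, in which class $i$ has its own learning rate $1/c_i$, where $c_i=(L+M)q^{(i)}$. For $w\in\mathbb R^t$, $\vartheta\in\mathbb R^n$ and $\eta\in[0,1]$ put

$$Q_{t,i}(w,\vartheta)=a\|\vartheta\|^2+\sum_{s=1}^t\Big(e^{w_s+\vartheta'x_s}-y_s^{(i)}(w_s+\vartheta'x_s)\Big)\ ,$$

$$Z_{t,i}(w,\eta)=\int_{\mathbb R^n}\exp\Big(\eta(w_t+\vartheta'x_t)-\frac{Q_{t-1,i}(w,\vartheta)+e^{w_t+\vartheta'x_t}}{c_i}\Big)d\vartheta\ ,$$

where $Q_{t-1,i}$ ignores $w_t$. The function $Z_{t,i}$ does not involve $y_t$. On step $t$ the strategy outputs the distribution

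$$\gamma_t^{(i)}\propto\int_{\mathbb R^t}\frac{Z_{t,i}(w,1)}{Z_{t,i}(w,0)}\prod_{j=1}^dZ_{t,j}(w,0)^{c_j}\,dw\ .\tag{3}$$

If $L=0$, $M=d$ and $q$ is uniform, then all $c_i$ equal 1. Integrating out $w$ then turns (3) into the Bayesian strategy with a Gaussian prior analysed by Dzhamtyrova and Kalnishkan (2021).

**Theorem 3** *Under (2), the mixed-norm strategy satisfies*

$$R(T)\le\frac{n(M-1)(1-L)}2\ln T+C$$

*for all $T$, all signals and all outcomes in $\Omega$.*

**Corollary 4** *Let $n\ge1$.*

*(a) For every $\Omega$ we have $\kappa_n(\Omega)\le n\sqrt{(d-1)\kappa_0(\Omega)}$.*

*(b) For the smoothed labels $\Omega=\{(1-\varepsilon)e_i+\frac\varepsilon d\mathbf 1:i=1,\dots,d\}$, where $0\le\varepsilon\le1$, we have $\kappa_n(\Omega)=n\kappa_0(\Omega)=(1-\varepsilon)^2n(d-1)$.*

Theorem 3 and its corollary are proven in Section 6.

**Remark 5** *Theorem 2 and Corollary 4(a) differ by a factor of order $\ln^3(2d/k)$. We do not know the correct power of the logarithm, or the worst case for $n$ below the threshold in Theorem 2. We also make no claim that (3) can be evaluated quickly.*

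## 4. The Game without Signals

In this section we prove Theorem 1. Write $\chi=\chi(\Omega)$.

We begin with the lower bounds, following the Dirichlet construction of Dzhamtyrova and Kalnishkan (2021). Take a finite subset of $\Omega$ in which no class is idle. For a positive distribution $p$ on this subset and $Y\sim p$, put $\mu(p)=\mathbf EY$ and $\chi_p=\sum_i\mathrm{Var}\,Y^{(i)}/\mathbf EY^{(i)}$. The supremum of $\chi_p$ over all such subsets and distributions is $\chi$. Indeed, adding outcomes with small probabilities changes the terms with positive denominators only slightly, and the other terms stay non-negative.

Fix a positive $p_0$ and $A>0$. Draw $p$ from the Dirichlet distribution with parameter $Ap_0$, and then draw $Y_1,Y_2,\dots$ independently from $p$. The competitor $\theta_i=\ln\mu^{(i)}(p)$ predicts $\mu(p)$, and $\mathbf E\|\theta\|^2<\infty$. The $t$th term of (1) is smallest when $\gamma_t$ is the posterior mean

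$$\hat\mu_t=\frac{A\mu(p_0)+Y_1+\dots+Y_{t-1}}{A+t-1}\ .$$

Given $p$, the central limit theorem and Taylor's formula show that $2t\,\mathrm{KL}(\mu(p)\|\hat\mu_t)$ converges in distribution to $\sum_iG_i^2/\mu^{(i)}(p)$. Here $G$ is a centred Gaussian vector with the covariance of $Y$, so the limit has mean $\chi_p$. Fatou's lemma gives

$$\liminf_{t\to\infty}2t\,\mathbf E\,\mathrm{KL}(\mu(p)\|\hat\mu_t)\ge\mathbf E\chi_p\ ,$$

and (1) gives $\kappa_0\ge\mathbf E\chi_p$. As $A\to\infty$, the right-hand side tends to $\chi_{p_0}$. Hence $\kappa_0\ge\chi$.

With signals, cycle through $e_1,\dots,e_n$ and run an independent copy of this process for each of them. Each copy receives at least $\lfloor T/n\rfloor$ steps, so $\kappa_n\ge n\chi$.

The upper bound needs the following dual description of $\chi$.

**Lemma 6** *For every $\mu\in\Delta$ with positive components there is $\beta\in[0,1]^d$ such that*

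$$\sum_{i=1}^d\frac{(y^{(i)})^2-\beta_i(y^{(i)}-\mu^{(i)})}{\mu^{(i)}}\le1+\chi\qquad\text{for all }y\in\Omega\ .$$

**Proof** The cube is compact, so it suffices to satisfy finitely many of these inequalities at a time. They are affine in $\beta$. By the minimax theorem it therefore suffices to satisfy the inequality in expectation for each finitely valued $Y$, with $\beta$ depending on the law of $Y$. Take $\beta_i=\mathbf E(Y^{(i)})^2/\mathbf EY^{(i)}$. The expectation of the left-hand side is then $\sum_i\beta_i\le1+\chi$. ■

On step $t$ let $b_i=1+\sum_{s<t}y_s^{(i)}$ and $b=\sum_ib_i=d+t-1$. Take $\beta$ from the lemma with $\mu^{(i)}=b_i/b$, and predict $\gamma_t^{(i)}\propto b_i+\beta_i/2$. Consider the potential

$$\Phi_t=b\ln b-\sum_ib_i\ln b_i=\min_{\gamma\in\Delta}\Big(-\sum_ib_i\ln\gamma^{(i)}\Big)\ .$$

For $u>0$ and $z\ge0$ we have $z-z^2/2\le\ln(1+z)\le z$ and

$$-\frac{z^3}{6u^2}\le(u+z)\ln(u+z)-u\ln u-\Big(z\ln u+z+\frac{z^2}{2u}\Big)\le0\ .$$

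With $y=y_t$, these inequalities give

$$-\sum_iy^{(i)}\ln\gamma_t^{(i)}-(\Phi_{t+1}-\Phi_t)\le\sum_i\frac{(y^{(i)})^2-\beta_iy^{(i)}}{2b_i}+\frac{\sum_i\beta_i-1}{2b}+\sum_i\frac{y^{(i)}}{8b_i^2}+\frac1{6b^2}\ .$$

By the lemma, the first two terms on the right add up to at most $\chi/(2b)$. The other two have bounded sums over $t$, because $y^{(i)}/b_i^2\le2/b_i-2/(b_i+y^{(i)})$ and this bound telescopes. The total loss is thus at most $\Phi_{T+1}+\frac\chi2\ln T+C$.

Finally, $-\ln\xi_i(\theta,1)\le\ln d+2\|\theta\|$ for every $\theta$. Hence

$$\Phi_{T+1}\le\mathrm{Loss}_\theta(T)+d\ln d+2d\|\theta\|\le\mathrm{Loss}_\theta(T)+a\|\theta\|^2+C\ .$$

This shows that $\kappa_0\le\chi$ and completes the proof of Theorem 1.

## 5. Proof of the Lower Bound

In this section we prove Theorem 2. The classes will be vertices of a graph. An outcome may single out one class and give it a large weight, but it must then give a small weight to every neighbour of that class. Without signals, these small weights raise the means $\mathbf EY^{(i)}$ and keep the capacity low. With signals, we make the unknown part of each $\theta_i$ orthogonal to the signals that single out the neighbours of $i$. The small weights then do not affect the cost of learning it.

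For this we need a graph that has small independent sets and whose edges can be represented by orthogonality in a low dimension.

**Lemma 7** *There is an absolute constant $C_0$ such that for every $N\ge1$ there are positive integers $m,\alpha\le C_0\ln^2(2N)$, with $m\ge4$, and $N$ distinct vectors in $\{-1,1\}^m$ among which any $\alpha$ contain an orthogonal pair.*

The proof is in Appendix A.

### 5.1. The Outcome Set

Let $N=\lfloor(d-1)/k\rfloor$, so that $d/4\le Nk\le d-1$. Take $k$ copies of the set of vectors from Lemma 7, and call the resulting $Nk$ items *vertices*. A vertex $i$ has a vector $v_i$ and a copy number $g_i\in\{1,\dots,k\}$. Write $i\sim s$ if $g_i=g_s$ and $v_i'v_s=0$. Independent sets of this graph have at most $k\alpha$ elements.

Identify the vertices with $Nk$ of the classes. Call the remaining classes the *background*, and let $\bar u\in\Delta$ be the uniform distribution on them. Put $\rho=(8N\alpha)^{-1/2}<1/2$. For every vertex $s$ and every vertex $i\not\sim s$, including $i=s$, define

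$$u_{s,0}=\bar u+\frac1{2N}\sum_{j\sim s}e_j\ ,\qquad u_{s,i}=u_{s,0}+\rho_{s,i}e_i\ ,\qquad\rho_{s,i}=\begin{cases}\rho&\text{if }i=s,\\ \frac1{2N}&\text{otherwise.}\end{cases}$$

The sum $|u|$ of the components of each of these vectors lies in $[1,2]$. Let $\Omega$ consist of all the normalised vectors $y_{s,i}=u_{s,i}/|u_{s,i}|$, including those with $i=0$. No class is idle.

We claim that $\chi(\Omega)\le k$. Let $Y$ be a random element of $\Omega$. The background classes contribute at most 1 in total to $\sum_i\mathbf E(Y^{(i)})^2/\mathbf EY^{(i)}$. If $\rho\le\frac1{2N}$, each vertex contributes at most $\frac1{2N}$, and the claim follows.

Otherwise the outcomes $y_{i,i}$ are distinct. Put $w_i=\Pr(Y=y_{i,i})$. For every vertex $i$,

$$\mathbf E(Y^{(i)})^2\le\frac{\mathbf EY^{(i)}}{2N}+\rho^2w_i\ ,\qquad\mathbf EY^{(i)}\ge\frac1{4N}\Big(w_i+\sum_{j\sim i}w_j\Big)\ .$$

We now use the weighted Caro-Wei inequality (see Mannor and Shamir, 2011):

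$$\sum_i\frac{w_i}{w_i+\sum_{j\sim i}w_j}\le k\alpha\ .$$

To verify it, give the vertices independent exponential clocks with rates $w_i$. The vertices that ring before all their neighbours form an independent set, and the left-hand side is its expected size. It follows that

$$\sum_{i=1}^d\frac{\mathbf E(Y^{(i)})^2}{\mathbf EY^{(i)}}\le1+\frac k2+4N\rho^2k\alpha=1+k\ .$$

This proves the claim, and Theorem 1 gives $\kappa_0(\Omega)\le k$.

### 5.2. The Process

For vertices $s$ and $i$ put $r_{s,i}=v_s'v_i/m\in[-1,1]$ and

$$P_{s,i}=\ln\frac1{2N}+r_{s,i}\ln\frac{N\rho}2-A\Big(r_{s,i}^2(1-r_{s,i})+(g_s-g_i)^2\Big)\ ,$$

where $A>0$ will be chosen below. Then $e^{P_{s,s}}=\rho/4$, and $e^{P_{s,i}}=\frac1{2N}$ for $i\sim s$. In all other cases the factor multiplying $A$ is positive, so $e^{P_{s,i}}\to0$ as $A\to\infty$.

Expanding the powers shows that $P_{s,i}=\psi_i'z_s$ for suitable vectors $\psi_i$, where

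$$z_s=(1,\ g_s,\ g_s^2,\ v_s,\ v_s\otimes v_s,\ v_s\otimes v_s\otimes v_s)$$

has dimension at most $2m^3$.

Let $n\ge4m^3$ and $J=\lfloor n/(2m)\rfloor\ge n/(4m)$. We use $D=NkJ$ signals and $D$ unknown numbers $\varphi_{i,l}\in[-\frac12,\frac12]$. Both are indexed by a vertex and a number $l\in\{1,\dots,J\}$. With $e_l\in\mathbb R^J$, put

$$x_{s,l}=\sigma\,(z_s,\ e_l\otimes v_s)\ ,\qquad\theta_i=\frac1\sigma\Big(\psi_i,\ \frac1m\sum_{l=1}^J\varphi_{i,l}\,e_l\otimes v_i\Big)\ .$$

The vectors are padded with zeros to dimension $n$, and $\sigma>0$ is small enough to put all signals in the unit ball. For a background class $j$, use the constant coordinate of $z_s$ to make $e^{\theta_j'x_{s,l}}=\bar u^{(j)}$. For a vertex $i$ we have

$$\theta_i'x_{s,l}=P_{s,i}+\varphi_{i,l}\,r_{s,i}\ .$$

In particular, $e^{\theta_i'x_{s,l}}=\frac1{2N}$ for $i\sim s$, whatever the values of $\varphi$.

Fix a signal $x_{s,l}$. For $i\not\sim s$ put $\pi_i=e^{\theta_i'x_{s,l}}/\rho_{s,i}$, and let $\pi_0=1-\sum_{i\not\sim s}\pi_i$. Then $\pi_s=e^{\varphi_{s,l}}/4\in[\frac18,\frac5{12}]$. Choose $A$ so large that $\pi_i\le\frac1{12Nk}$ for the other vertices $i\not\sim s$, for all signals and all $\varphi$. Then $\pi_0\ge\frac12$.

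The vector of unnormalised weights $e^{\theta_j'x_{s,l}}$ of all $d$ classes equals $\sum_i\pi_iu_{s,i}$, where the sum includes $i=0$. Therefore

$$\xi(\theta,x_{s,l})=\sum_ip_i\,y_{s,i}\ ,\qquad\text{where }p_i=\frac{\pi_i|u_{s,i}|}{\sum_j\pi_j|u_{s,j}|}\le2\pi_i\ .$$

The process is now as follows. Draw the numbers $\varphi_{i,l}$ independently with density $2\cos^2(\pi\varphi)$ on $[-\frac12,\frac12]$. On each step choose one of the $D$ signals uniformly, draw an index $I$ from the corresponding distribution $p$, and output $y_{s,I}$. Given $\varphi$, the steps are i.i.d. and the outcome has conditional mean $\xi(\theta,x_t)$. Moreover, $\|\theta\|$ is bounded. Thus (1) applies.

### 5.3. The Cost of Learning

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Let a scalar $\varphi$ have the density above, whose Fisher information is $4\pi^2$. Let the data take finitely many values, with positive probabilities that are smooth in $\varphi$ and have Fisher information at most $\mathcal I$. Then for every smooth $f$ and every estimator $\hat f$,

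$$\mathbf E\big(\hat f-f(\varphi)\big)^2\ge\frac{(\mathbf E\,df/d\varphi)^2}{4\pi^2+\mathcal I}\ .\tag{4}$$

We may assume that the learner also sees the indices $I$. Consider the information about one number $\varphi_{i,l}$, with the others held fixed. It comes only from signals $x_{s,l}$ with $s\not\sim i$. For such a signal, only $\pi_i$ and $\pi_0$ depend on $\varphi_{i,l}$, and their logarithmic derivatives are $r_{s,i}$ and $-r_{s,i}\pi_i/\pi_0$. The information is the variance of the logarithmic derivative of $\pi_I$, so it is at most

$$p_i+p_0\frac{\pi_i^2}{\pi_0^2}\le2\pi_i+\frac{2\pi_i^2}{\pi_0}\le4\pi_i\ .$$

Averaging over the signals, one step carries information at most $\frac4D(\frac5{12}+\frac1{12})=\frac2D$.

Now condition on $x_t=x_{s,l}$ and on all the unknown numbers except $\varphi=\varphi_{s,l}$. Let $f(\varphi)=\sqrt{\xi_s(\theta,x_{s,l})}$. Since $\rho/16\le\xi_s\le1/2$,

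$$\frac{df}{d\varphi}=\frac12\sqrt{\xi_s}\,(1-\xi_s)\ge\frac{\sqrt\rho}{16}\ .$$

The square root of $\gamma_t^{(s)}$ is an estimator of $f(\varphi)$ based on the first $t-1$ steps. The standard inequality $\mathrm{KL}(\xi\|\gamma)\ge\sum_i(\sqrt{\xi_i}-\sqrt{\gamma^{(i)}})^2$ and (4) yield

$$\mathbf E\,\mathrm{KL}\big(\xi(\theta,x_t)\,\|\,\gamma_t\big)\ge\frac{\rho}{256\,(4\pi^2+2t/D)}\ .$$

Summing in (1) gives $\mathbf ER(T)\ge\frac{\rho D}{512}\ln T-C$. Hence

$$\kappa_n(\Omega)\ge\frac{\rho D}{256}\ge\frac{nk\sqrt N}{1024\,m\sqrt{8\alpha}}\ .$$

We have $k\sqrt N\ge\frac12\sqrt{dk}$ and $m,\alpha\le C_0\ln^2(2d/k)$. This proves Theorem 2 with $C_2=4C_0^3$.

## 6. Loss Bounds and the Mixed-Norm Algorithm

In this section we prove Theorem 3 and Corollary 4. Put $B=L+M=\sum_ic_i$ and

$$A_t=2ad\,I+\sum_{s=1}^tx_sx_s'\ ,\qquad F_t(w)=\prod_{i=1}^d\Big(\int_{\mathbb R^n}e^{-Q_{t,i}(w,\vartheta)/c_i}d\vartheta\Big)^{c_i}\ ,\qquad W_t=\int_{\mathbb R^t}F_t(w)\,dw\ .$$

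Here $W_0=F_0$ is a positive constant. All integrands in $\vartheta$ have Gaussian tails, which justifies differentiating under these integrals and integrating by parts in $\vartheta$.

We will show that the loss is at most $\ln(W_0/W_T)$ minus a sum of gaps in Hölder's inequality. We then bound the gaps and $W_T$ separately.

### 6.1. One Step

Fix $t$ and abbreviate $Z_{t,i}(w,\eta)$ to $Z_i(\eta)$. Let $G(w)=\prod_jZ_j(0)^{c_j}$. Since $\partial Z_i(0)/\partial w_t=-Z_i(1)/c_i$, we have

$$-\frac{\partial G}{\partial w_t}=G\sum_i\frac{Z_i(1)}{Z_i(0)}\ .$$

As $w_t$ runs over the real line, $G$ decreases from $F_{t-1}(w_1,\dots,w_{t-1})$ to 0. The integrals in (3) therefore sum to $W_{t-1}$.

Let $\eta_i=y_t^{(i)}/c_i$. By (2), $\eta_i\in[L/B,M/B]$, so $\eta_i(1-\eta_i)\ge LM/B^2$. Define the gaps

$$\Gamma_i(w)=c_i\Big((1-\eta_i)\ln Z_i(0)+\eta_i\ln Z_i(1)-\ln Z_i(\eta_i)\Big)\ .$$

They are non-negative because $\ln Z_i$ is convex in $\eta$. Since $F_t=\prod_iZ_i(\eta_i)^{c_i}$, Hölder's inequality gives

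$$\int F_t\,e^{\sum_i\Gamma_i}dw=\int G\prod_i\Big(\frac{Z_i(1)}{Z_i(0)}\Big)^{y_t^{(i)}}dw\le W_{t-1}\prod_i(\gamma_t^{(i)})^{y_t^{(i)}}\ .$$

By induction every $W_t$ is finite, so the strategy is well defined. Let $\mathbf E_t$ denote expectation under the density $F_t/W_t$. Jensen's inequality yields

$$-\sum_iy_t^{(i)}\ln\gamma_t^{(i)}\le\ln W_{t-1}-\ln W_t-\mathbf E_t\sum_i\Gamma_i\ .\tag{5}$$

### 6.2. The Gaps

**Lemma 8** *The sum over $t=1,\dots,T$ of the terms $\mathbf E_t\sum_i\Gamma_i$ in (5) is at least $\frac{LM}2\ln\det A_T-C$.*

**Proof** Fix $t$, $w$ and $i$, and write $Q(\vartheta)=Q_{t,i}(w,\vartheta)$. Let $\vartheta$ have density proportional to $e^{-Q/c_i}$, and put $\mu_{s,i}(w)=\mathbf Ee^{w_s+\vartheta'x_s}$. Integration by parts gives $\mathbf E\nabla Q(\vartheta)=0$. Hence, for $h\in\mathbb R^n$,

$$\mathbf E\big(Q(\vartheta+h)-Q(\vartheta)\big)=a\|h\|^2+\sum_{s\le t}\mu_{s,i}\big(e^{h'x_s}-1-h'x_s\big)\ .$$

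Take $z\in\mathbb R^n$ and let $\delta=\max_{s\le t}|z'x_s|$. Let $\tau$ be $-\eta_i$ or $1-\eta_i$. In the integral defining $Z_i(\eta_i+\tau)$, shift the variable by $h=\tau z$ and apply Jensen's inequality. Using $e^u-1-u\le\frac12u^2e^{|u|}$, we obtain

$$c_i\ln\frac{Z_i(\eta_i+\tau)}{Z_i(\eta_i)}\ge\tau c_i\,\mathbf E(w_t+\vartheta'x_t)+\tau^2K_i\ ,$$

where

$$K_i=c_iz'x_t-a\|z\|^2-\frac{e^\delta}2\sum_{s\le t}\mu_{s,i}(z'x_s)^2\ .$$

Average the two cases with weights $1-\eta_i$ and $\eta_i$. The linear terms cancel, leaving $\Gamma_i\ge\eta_i(1-\eta_i)K_i$. Since also $\Gamma_i\ge0$, we have $\Gamma_i\ge LMK_i/B^2$ whatever the sign of $K_i$.

Next, $\partial F_t/\partial w_s=(1-\sum_i\mu_{s,i})F_t$. On almost every line in the direction of $w_s$ the function $F_t$ is integrable, so it tends to zero along some sequence at each end. Integrating between such points and passing to the limit gives $\mathbf E_t\sum_i\mu_{s,i}=1$. Consequently,

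$$\mathbf E_t\sum_i\Gamma_i\ge\frac{LM}{B^2}\Big(Bz'x_t-\frac{e^\delta}2z'A_tz\Big)\ .$$

Let $\ell_t=x_t'A_t^{-1}x_t$ and choose $z=BA_t^{-1}x_t$. Then $z'A_tz=B^2\ell_t$ and $\delta\le B\sqrt{\ell_t}$. We also have $1-\ell_t=\det A_{t-1}/\det A_t$ and $\ell_t\le1/(1+2ad)$. Therefore

$$\mathbf E_t\sum_i\Gamma_i\ge LM\ell_t\Big(1-\tfrac12e^{B\sqrt{\ell_t}}\Big)\ge\frac{LM}2\ln\frac{\det A_t}{\det A_{t-1}}-C\ell_t^{3/2}\ .$$

It remains to show that $\sum_t\ell_t^{3/2}=O(1)$. Select any $j$ steps. Deleting the other steps can only increase the selected values of $\ell_t$. Applying $\ell_t\le\ln(\det A_t/\det A_{t-1})$ to the shortened sequence shows that they sum to at most $n\ln(1+j/(2ad))$. The $j$th largest $\ell_t$ is thus at most $\frac nj\ln(1+j/(2ad))$, and these bounds raised to the power $3/2$ are summable. ■

### 6.3. The Potential

**Lemma 9** *For every $\theta$ we have $-\ln W_T\le\mathrm{Loss}_\theta(T)+a\|\theta\|^2+\frac{B-1}2\ln\det A_T+C$, where $C$ does not depend on $\theta$.*

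**Proof** We may assume that $\sum_i\theta_i=0$, since centring preserves the predictions and does not increase the norm. We apply the Gibbs inequality twice. It states that $\ln\int e^f\ge\mathbf Ef(U)+H(U)$ for a random vector $U$ with differential entropy $H(U)$.

Fix $w\in\mathbb R^T$ and $b\in\mathbb R^n$. In the $i$th factor of $F_T(w)$ take $U_i$ to be Gaussian with mean $\theta_i-b$ and covariance $A_T^{-1}$, so that $H(U_i)\ge-\frac12\ln\det A_T$. Put

$$\zeta_s=w_s-b'x_s+\tfrac12x_s'A_T^{-1}x_s+\ln\sum_je^{\theta_j'x_s}\ .\tag{6}$$

Evaluate the Gaussian expectations, and use $ad\operatorname{tr}A_T^{-1}+\frac12\sum_sx_s'A_T^{-1}x_s=\frac n2$. This gives

$$\sum_i\mathbf EQ_{T,i}(w,U_i)=\mathrm{Loss}_\theta(T)+a\|\theta\|^2+ad\|b\|^2+\frac n2-\sum_s\ln p(\zeta_s)\ ,$$

where $p(\zeta)=\exp(\zeta-e^\zeta)$. Hence

$$\ln F_T(w)\ge-\mathrm{Loss}_\theta(T)-a\|\theta\|^2-\frac B2\ln\det A_T-\frac n2-ad\|b\|^2+\sum_s\ln p(\zeta_s)\ .\tag{7}$$

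The function $p$ is a probability density with variance $\pi^2/6$. Let $\zeta_1,\dots,\zeta_T$ now be independent with this density, and let $X$ be the matrix with rows $x_s'$. Put $b=A_T^{-1/2}X'(\zeta-\mathbf E\zeta)$ and define $w$ by (6). Then

$$\mathbf E\|b\|^2=\frac{\pi^2}6\operatorname{tr}(A_T^{-1}X'X)\le\frac{\pi^2n}6\ .$$

The vector $w$ is an affine function of $\zeta$ with the positive definite matrix $I+XA_T^{-1/2}X'$. Thus

$$H(w)=-\mathbf E\sum_s\ln p(\zeta_s)+\ln\det\big(I+A_T^{-1/2}X'X\big)\ .$$

For every eigenvalue $u$ of $X'X$,

$$1+\frac u{\sqrt{u+2ad}}\ge\min\{1,(2ad)^{-1/2}\}\sqrt{u+2ad}\ ,$$

so the last logarithm is at least $\frac12\ln\det A_T-C$. Substituting (7) into $\ln W_T\ge\mathbf E\ln F_T(w)+H(w)$ proves the lemma. ■

Sum (5) over $t$ and apply Lemmas 8 and 9. We obtain

$$R(T)\le\frac{B-1-LM}2\ln\det A_T+C\ .$$

Here $B-1-LM=(M-1)(1-L)\ge0$ and $\ln\det A_T\le n\ln(T+2ad)$. This proves Theorem 3.

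### 6.4. Proof of Corollary 4

(a) Condition (2) holds with $L=0$, $M=\sum_i\sup_{y\in\Omega}y^{(i)}$ and $q^{(i)}=\sup_{y\in\Omega}y^{(i)}/M$. By Theorems 1 and 3 it suffices to show that $(M-1)^2\le(d-1)\chi(\Omega)$.

Replacing $\Omega$ by its convex hull does not change $M$. It does not change $\chi$ either, because splitting a value of $Y$ into points of $\Omega$ preserves the means and cannot decrease the variances. In the hull, choose $y_1,\dots,y_d$ with positive components and with $\sum_jy_j^{(j)}$ arbitrarily close to $M$.

These vectors are the rows of a positive stochastic matrix. Let $p$ be its stationary distribution, draw an index $I$ from $p$, and put $Y=y_I$. Then $\mathbf EY=p$. The covariance of $Y^{(j)}$ with the indicator of $I=j$ is $p_j(y_j^{(j)}-p_j)$, and that indicator has variance $p_j(1-p_j)$. Two applications of the Cauchy-Schwarz inequality give

$$\chi(\Omega)\ge\sum_j\frac{\mathrm{Var}\,Y^{(j)}}{p_j}\ge\sum_j\frac{(y_j^{(j)}-p_j)^2}{1-p_j}\ge\frac{\big(\sum_jy_j^{(j)}-1\big)^2}{d-1}\ .$$

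This proves (a).

(b) A uniformly random element of $\Omega$ shows that $\chi(\Omega)\ge(1-\varepsilon)^2(d-1)$. Condition (2) holds with uniform $q$, $L=\varepsilon$ and $M=(1-\varepsilon)d+\varepsilon$, for which $(M-1)(1-L)=(1-\varepsilon)^2(d-1)$. The bounds of Theorems 1 and 3 therefore coincide. ■

## Appendix A. Proof of the Orthogonality Lemma

Alon and Szegedy (1999) built nearly orthogonal sets from the theorem of Frankl and Rödl (1987). Lemma 7 needs both $m$ and $\alpha$ to be polylogarithmic in $N$. We do not know a reference for this, so we give a proof.

The first step is an analogue on the cube of the sampling theorem of Klartag and Regev (2011) for the sphere, and it likewise rests on hypercontractivity. The second step is the argument of Kleitman and Winston (1982), applied to a random sample. Feige et al. (2004) sample geometric graphs in a related way, and Haviv et al. (2025) use a related counting argument over finite fields.

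Let $m$ be a multiple of 4. Let $E\subseteq\{-1,1\}^m$ consist of the vectors with an even number of negative components, and let $\nu$ be the uniform distribution on $E$. Inner products of vectors in $E$ are multiples of 4. Put

$$p=\frac2\pi\int_{-\pi/4}^{\pi/4}\cos^m\tau\,d\tau\ .$$

On $|\tau|\le m^{-1/2}$ the integrand is at least $1/2$, so $p\ge2/(\pi\sqrt m)$.

**Large sets contain many orthogonal pairs.** We claim that there is an absolute constant $c\in(0,\ln2]$ with the following property. Put $\delta=2e^{-c\sqrt m}$. If $U,V\subseteq E$ have $\nu(U),\nu(V)\ge\delta$, then independent uniform elements $u\in U$ and $v\in V$ are orthogonal with probability at least $p/2$.

Let $f$ and $g$ be the densities of $u$ and $v$ with respect to the uniform distribution on the whole cube. Both are bounded by $e^{c\sqrt m}$. Write $\hat f(S)=\mathbf E\prod_{j\in S}u_j$, and define $\hat g(S)$ similarly. For $z\in4\mathbb Z$, the mean of $e^{\mathrm i\tau z}$ over $|\tau|\le\pi/4$ is the indicator of $z=0$. Expanding $e^{\mathrm i\tau u'v}=\prod_j(\cos\tau+\mathrm iu_jv_j\sin\tau)$ gives

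$$\Pr(u'v=0)=\frac2\pi\int_{-\pi/4}^{\pi/4}\cos^m\tau\sum_{S\subseteq\{1,\dots,m\}}(\mathrm i\tan\tau)^{|S|}\hat f(S)\hat g(S)\,d\tau\ .$$

The term $S=\varnothing$ contributes $p$.

The hypercontractive inequality (O'Donnell, 2014, Chapter 9) states that $\sum_Sr^{|S|}\hat f(S)^2\le\|f\|_{1+r}^2$ for $0\le r\le1$. Since $f$ is a density, $\|f\|_{1+r}^2\le\|f\|_\infty^{2r}\le e^{2rc\sqrt m}$. The same holds for $g$. By the Cauchy-Schwarz inequality,

$$\sum_{S\ne\varnothing}r^{|S|}\,|\hat f(S)\hat g(S)|\le e^{2rc\sqrt m}-1\ .$$

Take $r=|\tan\tau|\le2|\tau|$ and use $\cos\tau\le e^{-\tau^2/2}$. We get

$$|\Pr(u'v=0)-p|\le\frac2{\pi\sqrt m}\int_{\mathbb R}e^{-z^2/2}\big(e^{4c|z|}-1\big)dz\ .$$

The integral tends to zero with $c$. Choosing $c$ so that it is at most $1/2$ proves the claim.

**Sampling.** Let $m$ be the least positive multiple of 4 for which $\delta\le(2N)^{-4}$, and put

$$\alpha=2\Big\lceil1+\frac2p\ln\frac1\delta\Big\rceil\ .$$

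Then $m=O(\ln^2(2N))$ and $\alpha=O(m)$, with absolute constants. Draw $N$ vectors independently from $\nu$.

Fix $\alpha$ of the indices and reveal their vectors one at a time. Before each step, let $U$ be the set of elements of $E$ that are orthogonal to none of the vectors revealed so far. Call the next vector *exceptional* in either of two cases:

- $\nu(U)<\delta$ and the vector lies in $U$;
- $\nu(U)\ge\delta$ and the vector is orthogonal to less than a fraction $p/2$ of $U$.

Given the past, the next vector is exceptional with probability less than $\delta$. In the second case this follows from the claim, with $V$ the set of exceptional vectors.

Suppose that the $\alpha$ vectors contain no orthogonal pair. Then each of them lies in the current set $U$. So every non-exceptional step starts with $\nu(U)\ge\delta$ and multiplies $\nu(U)$ by at most $1-p/2$. There are at most $1+\frac2p\ln\frac1\delta\le\alpha/2$ such steps. At least $\alpha/2$ steps are therefore exceptional, which has probability at most $2^\alpha\delta^{\alpha/2}$.

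By the union bound, the probability that some $\alpha$ of the $N$ vectors contain no orthogonal pair is at most

$$N^\alpha2^\alpha\delta^{\alpha/2}\le(2N)^{-\alpha}\le\frac14\ .$$

The probability that two of the vectors coincide is at most $N^22^{-m}\le N^2\delta\le1/16$. With positive probability neither event occurs, and Lemma 7 follows. ■
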